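\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}

\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Fit}{\mathrm{Fit}}
\newcommand{\Approx}{\mathrm{Approx}}
\allowdisplaybreaks

\begin{document}
\title{Decentralized Value Function Learning with an Optimal Subpolynomial Dependence on the Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how the communication needed for decentralized off-policy evaluation with linear function approximation depends on the effective horizon $H=1/(1-\gamma)$. Agents hold separate datasets, none of which has to cover the state space, and seek the least-squares temporal-difference solution for the pooled data. When message length is proportional to the number of features, existing guarantees require a number of rounds polynomial in $H$. We show that $2^{O(\sqrt{\log H})}$ rounds per unit of network diameter suffice. The remaining factors are polylogarithmic in the number of states and agents, the accuracy and the conditioning of the data. They are polynomial in a stability constant $\Lambda$, which measures how far the estimator can overshoot the range of possible values. For Bellman-complete features and enough data, $\Lambda\le2$. The algorithm learns preconditioners from random probes and nests them over a sequence of discount factors; its local computation is polynomial in the number of states. We then prove that this dependence on the horizon is optimal. Already for $\Lambda=2$, every protocol needs $2^{\Omega(\sqrt{\log H})}$ rounds, whatever the content of its messages and its local computations. Both bounds extend to a trade-off between rounds and bandwidth.
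\end{abstract}

\section{Introduction}
\IEEEPARstart{P}{olicy} evaluation is the task of predicting the discounted reward that a given policy collects from each state. We study it in the first scenario of Cassano, Yuan and Sayed \cite{cys}. There, $K$ agents have explored different parts of an environment under different behavior policies. They wish to fit a common linear model with $M$ features to their pooled data by talking to their neighbors. An agent cannot do this alone, since its own data may leave most parameters undetermined.

The fit solves an $M\times M$ linear system whose matrix is a sum over the agents. Exchanging matrices costs $M^2$ numbers per link, so decentralized algorithms exchange vectors and iterate. It was proved in \cite{cys} that linear convergence is possible in this way. The rate deteriorates with the condition number of the system, which is typically at least of the order of the effective horizon $H=1/(1-\gamma)$, where $\gamma$ is the discount factor.

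This leaves the question of how many exchanges are really needed. We show that, when the estimator is stable in a sense defined below, the answer is $2^{\Theta(\sqrt{\log H})}$. This grows more slowly than every power of $H$ and faster than every power of $\log H$.

\subsection{Related Work}
Decentralized gradient temporal-difference learning with multiple behavior policies was studied in \cite{macua}. For finite datasets, variance reduction gives linear convergence for a single agent \cite{du} and for networks \cite{cys,wai}. Optimal first-order methods for decentralized variational inequalities are given in \cite{kovalev}. All these linear rates depend polynomially on condition numbers. One round of averaging can be enough when all agents sample the same distribution and only statistical accuracy is sought \cite{liu}, but this does not apply to agents that explore different regions.

Known lower bounds suggest that a polynomial dependence is unavoidable. Value iteration is essentially optimal among methods that stay in the span of past Bellman updates \cite{goyal}, and general linear systems need a number of matrix-vector products proportional to the condition number \cite{dem}. Polynomial round lower bounds hold for distributed optimization under structural assumptions on the algorithm \cite{as,scaman}, and for a class of federated Q-learning methods \cite{salgia}. With unbounded messages, the remaining obstacle is distance in the network \cite{shihab}. Our algorithm lies outside the restricted classes, and it uses information that a general linear solver lacks, namely the list of feature vectors. Our lower bound restricts only the length of the messages.

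The closest algorithmic results are directed Laplacian solvers \cite{cohen,jsstz}. They solve the centralized tabular problem with a subpolynomial, and in fact polylogarithmic, dependence on the horizon. They sparsify the transition graph and work with one variable per state. With function approximation, the matrix has entries of both signs, and one number per state is too much to send. Recursive preconditioning with a square root of a logarithm in the exponent appears in \cite{cohen}, and our recursion follows that general pattern. For positive definite matrices in the cone of a known dictionary, preconditioners are recovered from few matrix-vector products in \cite{jlmsst}.

Several other ideas that we use are due to earlier authors. Approximate models serve as preconditioners for value iteration in \cite{rakhsha}, and the link between resolvents and multistep temporal differences is developed in \cite{bertsekas}. Training a preconditioner on the errors left by the current solver is the principle of bootstrap multigrid \cite{brandt}. Our generalization bound is an instance of the low-$M^*$ estimate of convex geometry \cite{mpt,liaw}. The round elimination in our lower bound adapts the pointer-chasing argument of Nisan and Wigderson \cite{nw}.

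\subsection{Contribution}
There are two main results. The first is an algorithm that computes the pooled temporal-difference solution with
\begin{equation*}
M\cdot 2^{O(\sqrt{\log H})}\cdot\mathrm{poly}(\Lambda)\cdot\mathrm{polylog}
\end{equation*}
bits per link in total (Theorems \ref{th:products} and \ref{th:network}). Here $\Lambda$ is the stability constant of Assumption \ref{as:stable}. The number of states, the accuracy and the conditioning of the data enter only through logarithms. The result allows arbitrary features, importance weights and eligibility traces.

The second result is a lower bound of the same form in $H$ for all protocols (Theorem \ref{th:lower} and Corollary \ref{cor:tight}). More generally, for $p$ up to the order of $\sqrt{\log H}$, the two bounds describe a trade-off: up to logarithmic factors, a budget of $H^{\Theta(1/p)}$ bits per feature corresponds to $2^{\Theta(p)}$ traversals of the network. Polynomial dependence on $\Lambda$ and on the logarithm of the number of states is also necessary (Remark \ref{rem:other}).

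These results concern communication, and we make no claim of practical efficiency. One agent solves linear programs whose size is polynomial in the number of states, and the constants in the exponents are large. We treat the unregularized cost. The lower bound uses instances with $\Lambda=2$ that are not Bellman complete, so it leaves open whether exact completeness permits a still better rate.

\subsection{Notation and Paper Outline}
We write $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the usual vector norms and the matrix norms they induce. Logarithms are in base two. The letters $c,c_1,c_2$, and the constants hidden in $O(\cdot)$, are absolute unless stated otherwise. A number \emph{has $r$ bits} if it is an integer multiple of $2^{-r}$ of magnitude at most $2^r$.

Section \ref{sec:setting} states the problem. Section \ref{sec:alg} derives and analyzes the algorithm, and Section \ref{sec:lower} proves the lower bound. The lemmas are proved in the appendices.

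\section{Problem Setting}\label{sec:setting}

\subsection{Data and the Empirical Cost}
Consider a Markov decision process with $S$ states and discount factor $\gamma\in[1/2,1)$. The value of the target policy at state $s$ is approximated by $x_s^T\theta$. The vectors $x_s\in\mathbb{R}^M$ are the rows of a matrix $X$ of rank $M$, which all agents know.

Agent $k$ holds a finite set $\mathcal{D}_k$ of samples. Sample $n$ consists of a state $s_n$, a weight $w_n\ge0$, a reward $r_n$ and a successor vector $x'_n$. Define
\begin{subequations}\label{eq:data}
\begin{align}
\widehat A_k&=\sum_{n\in\mathcal{D}_k}w_nx_{s_n}(x_{s_n}-\gamma x_n')^T,\\
\widehat b_k&=\sum_{n\in\mathcal{D}_k}w_nr_nx_{s_n},\qquad
\widehat C_k=\sum_{n\in\mathcal{D}_k}w_nx_{s_n}x_{s_n}^T,
\end{align}
\end{subequations}
and let $\widehat A,\widehat b,\widehat C$ be the sums over $k$. For one-step data, $x_n'$ is the feature vector of the next state and $w_n$ is a scaled importance ratio. The estimates $\widehat A,\widehat b$ with truncated eligibility traces in \cite{cys} also have this form. In that case $x'_n$ is a combination of later feature vectors, with nonnegative coefficients that sum to at most one.

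The agents seek the minimizer of the empirical projected Bellman error $(\widehat A\theta-\widehat b)^T\widehat C^{-1}(\widehat A\theta-\widehat b)$, that is,
\begin{equation}
\theta^o=\widehat A^{-1}\widehat b.
\end{equation}
We measure a parameter vector by its largest predicted value,
\begin{equation}\label{eq:norm}
\|\theta\|=\max_s|x_s^T\theta|,
\end{equation}
and write $\|T\|$ for the induced norm of an $M\times M$ matrix $T$.

\subsection{The Stability Constant}
Define $F$ by $\widehat C^{-1}\widehat A=I-\gamma F$. Thus $F\theta$ is the least-squares fit to the successor values $x_n'^T\theta$.

\begin{assumption}\label{as:stable}
The agents know a number $\Lambda\ge1$ such that $\|F\|\le\Lambda$ and, for every $\gamma'\in[0,\gamma]$,
\begin{equation}\label{eq:stable}
\big\|(1-\gamma')(I-\gamma'F)^{-1}\big\|\le\Lambda .
\end{equation}
\end{assumption}

Rewards bounded by one have true values bounded by $1/(1-\gamma')$. Condition \eqref{eq:stable} says that, for rewards in the span of the features, the estimated values exceed this bound by a factor of at most $\Lambda$. It does not make the system well conditioned: the condition number of $I-\gamma F$ can be of order $H$ when $\Lambda=1$.

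\begin{remark}
By the Neumann series, $\Lambda=1$ is valid if $\|F\|\le1$, and $\Lambda=2$ is valid if $\|F\|\le1+1/(2H)$. The first case includes tabular features and state aggregation, for which $F$ is substochastic.

Suppose next that the features are Bellman complete, meaning that $P^\pi X=XF_\pi$ for the transition matrix $P^\pi$ of the target policy and some $F_\pi$. Linear MDPs \cite{jin}, with state-action pairs as states, are an example. Then $\|F_\pi\|\le1$, so the second case applies as soon as the data estimate $F_\pi$ to within $1/(2H)$. This holds whichever behavior policies produced the data.
\end{remark}

A change of basis in $\mathbb{R}^M$ affects neither the predicted values nor $\Lambda$. We take as basis $M$ feature vectors whose determinant cannot be more than doubled in magnitude by replacing one of them with another feature vector. This is an approximate barycentric spanner \cite{ak}. In this basis the coordinate vectors are rows of $X$, and by Cramer's rule all entries of $X$ lie in $[-2,2]$. Hence
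\begin{equation}\label{eq:equiv}
\|\theta\|_\infty\le\|\theta\|\le2M\|\theta\|_\infty .
\end{equation}

\begin{assumption}\label{as:cover}
The agents know a number $\kappa\ge1$ such that, in this basis, the smallest eigenvalue of $\widehat C$ is at least $1/\kappa$ and all entries of $\widehat A_k,\widehat b_k,\widehat C_k$ have magnitude at most $\kappa$.
\end{assumption}

The individual matrices $\widehat C_k$ may be singular, and only $\log\kappa$ will enter the bounds.

\subsection{The Linear System}
Let $G=(H-1)(I-F)$ and $u=H\widehat C^{-1}\widehat b$. Then
\begin{equation}\label{eq:system}
I+G=H\widehat C^{-1}\widehat A,\qquad \theta^o=(I+G)^{-1}u.
\end{equation}
For $t\in[0,1]$ we have $I+tG=(I-\gamma'F)/(1-\gamma')$, where $\gamma'/(1-\gamma')=t(H-1)$. Assumption \ref{as:stable} therefore gives
\begin{equation}\label{eq:G}
\|G\|\le2\Lambda H,\qquad \|(I+tG)^{-1}\|\le\Lambda\quad(0\le t\le1).
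\end{equation}

\section{Distributed Policy Evaluation}\label{sec:alg}

\subsection{Distributed Setting}
The agents are the nodes of a connected undirected graph of diameter $\Delta$. In each round, each link carries a binary string of prescribed length in each direction. A message may be any measurable function of the sender's data, the messages it received earlier, and random coins. The protocol may depend on $X,\gamma,\Lambda,\kappa$ and the graph. It \emph{attains accuracy} $\epsilon$ if every agent outputs a vector $\widehat\theta$ with $\|\widehat\theta-\theta^o\|\le\epsilon$.

Our protocol uses a breadth-first tree rooted at an arbitrary agent. In a \emph{sweep}, which lasts at most $2\Delta$ rounds, the root sends vectors down the tree and the replies are combined on the way back. One sweep thus gives the root $\widehat Av$ or $\widehat Cv$ for a vector $v$ of its choice. We first assume that the root can obtain $Gv$ exactly, and we call this operation a \emph{product}. Section \ref{sec:bits} removes the assumption.

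\subsection{Algorithm Derivation}
The derivation has three steps. First, a bounded operator can be learned on a given distribution of inputs from few examples. Second, such crude approximations can be combined across discount factors into accurate ones. Third, repeating the construction on the remaining error gives a solver that works for all inputs.

A \emph{program} is a sequence of vector operations. Each is a linear combination of earlier vectors, a multiplication by a matrix stored at the root, or a product. We identify a program with the matrix it applies, although no agent knows that matrix explicitly.

We describe an input distribution by an $M\times M$ matrix $\Theta$. The input is $\Theta\xi$, with $\xi$ uniform on $\{-1,1\}^M$. Its size is the largest standard deviation of a predicted value,
\begin{equation}
[\Theta]=\max_s\|\Theta^Tx_s\|_2=\max_{\|y\|_2\le1}\|\Theta y\| .
\end{equation}
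This is a norm. The second expression and \eqref{eq:equiv} give the first two bounds below, and the choice of basis gives the third:
\begin{equation}\label{eq:bracket}
[T\Theta]\le\|T\|[\Theta],\quad \|\Theta\|\le\sqrt M[\Theta],\quad [I]\le2\sqrt M .
\end{equation}

\emph{Learning a bounded operator.} The procedure $\Fit(T,\Theta)$ has parameters $\eta\in(0,1)$ and $m$. It draws fresh independent sign vectors $\xi_1,\dots,\xi_m$ and forms the pairs $(g_i,Tg_i)$, where $g_i=\Theta\xi_i$. It then finds any matrix $Z'$ with
\begin{equation}\label{eq:lp}
\|Z'\|\le2\Lambda,\qquad Z'g_i=Tg_i\quad(1\le i\le m),
\end{equation}
taking $Z'=0$ if there is none. Finally it rounds the entries to multiples of the largest power of two not exceeding $\eta/(4M^2)$, and returns the result $Z$.

\begin{lemma}\label{lem:fit}
Problem \eqref{eq:lp} is a linear program with $O(S^2)$ variables, and $\|Z\|\le3\Lambda$. If $\|T\|\le2\Lambda$ and $m\ge c\Lambda^2\eta^{-2}\log(2S/\delta')$, then with probability at least $1-\delta'$,
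\begin{equation}\label{eq:fit}
[(Z-T)\Theta]\le\eta[\Theta].
\end{equation}
\end{lemma}
\begin{proof}
See Appendix \ref{app:fit}.
\end{proof}

We say that a fit \emph{succeeds} if \eqref{eq:fit} holds. The number of examples does not depend on $M$, and the root does not need to know $\Theta$.

\emph{Combining discount factors.} Fix an integer $1\le p\le\log H$. Let $\beta\ge2$ be the power of two with $H^{1/p}\le\beta<2H^{1/p}$. Set $t_0=0$ and $t_j=\beta^{j-p}$ for $1\le j\le p$, and define
\begin{equation}
D_j=I+t_jG,\qquad R_j=D_j^{-1},\qquad A_j=R_{j-1}D_j .
\end{equation}
Our target is $R_p=(I+G)^{-1}$. With $\sigma_j=t_{j-1}/t_j$ we have $D_{j-1}=\sigma_jD_j+(1-\sigma_j)I$. Consequently,
\begin{subequations}\label{eq:ident}
\begin{align}
A_j^{-1}&=\sigma_jI+(1-\sigma_j)R_j &&(j\ge1),\label{eq:ident1}\\
A_j&=\beta I-(\beta-1)R_{j-1}&&(j\ge2),
\end{align}
\end{subequations}
and $A_1=D_1$. Together with \eqref{eq:G}, these identities give
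\begin{equation}\label{eq:levels}
\|D_j\|\le3\Lambda\beta^j,\quad \|A_j\|\le3\Lambda\beta,\quad \|A_j^{-1}\|\le\Lambda .
\end{equation}
For any guess $Z$ of $R_j$ we can write
\begin{equation}\label{eq:correct}
R_j=Z+A_j^{-1}V^\star,\qquad V^\star=A_j(R_j-Z),
\end{equation}
where
\begin{equation}\label{eq:V}
V^\star=\begin{cases}I-D_1Z,&j=1,\\ R_{j-1}\big(I+(\beta-1)Z\big)-\beta Z,&j\ge2.\end{cases}
\end{equation}
Correcting the guess therefore takes one application of $R_{j-1}$, followed by one application of $R_j$ to a much smaller vector. Algorithm 1 carries out both recursively, with an integer $a$ specifying the accuracy. It obtains its training labels from programs $\widetilde R_j\approx R_j$, which are constructed below. For a target accuracy $\epsilon\in(0,1]$ we set
\begin{equation}\label{eq:params}
Q=12\beta\Lambda^2,\qquad \eta=Q^{-2}/2,\qquad \zeta=\epsilon Q^{-p-2}.
\end{equation}

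\begin{algorithm}[t]
\small
\textbf{Algorithm 1:} $\Approx(j,a,\Theta)$, which returns a program
\begin{enumerate}
\item If $j=0$, return $I$. Otherwise, if $a=0$, return $0$.
\item $Z=\Fit(\widetilde R_j,\Theta)$.
\item If $j=1$, set $V=I-D_1Z$. Otherwise set $U=I+(\beta-1)Z$ and
\[W_1=\Approx(j-1,a+1,U\Theta),\qquad V=W_1U-\beta Z.\]
\item $W_2=\Approx(j,a-1,V\Theta)$.
\item Return $W=Z+\big(\sigma_jI+(1-\sigma_j)W_2\big)V$.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:approx}
$\Approx(j,a,\Theta)$ makes at most $2^{2j+a}-1$ fits, and the program $W$ that it returns contains at most that many products. If $\|\widetilde R_i-R_i\|\le\zeta$ for $1\le i\le j$ and all its fits succeed, then
\begin{equation}\label{eq:approx}
[(W-R_j)\Theta]\le\Lambda Q^{-a}[\Theta].
\end{equation}
\end{lemma}
\begin{proof}
See Appendix \ref{app:approx}.
\end{proof}

The programs $\widetilde R_i$ are used for training only and are not part of $W$. This keeps logarithmic factors from multiplying across the levels.

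\emph{Removing the dependence on the input distribution.} Algorithm 2 builds $\widetilde R_j$ as an iteration with a different preconditioner at each step. Each preconditioner is trained on the error $E_i\xi$ left by the previous steps. No solver for level $j$ is needed for this, because the root generates the solution first and the right-hand side from it.

\begin{algorithm}[t]
\small
\textbf{Algorithm 2:} Construction of the solvers $\widetilde R_1,\dots,\widetilde R_p$\\[1mm]
\textbf{Initialize:} $\widetilde R_0=I$ and $J=\lceil\log(2M\Lambda/\zeta)\rceil$.\\
\textbf{For} $j=1,\dots,p$:
\begin{enumerate}
\item Set $\widetilde A=\widetilde R_{j-1}D_j$ and $E_0=I$.
\item For $i=0,\dots,J-1$, set
\begin{align*}
W_i&=\Approx(j-1,j+1,D_jE_i),\\
Z_i&=\Fit(\widetilde A^{-1},\widetilde AE_i),\\
E_{i+1}&=(I-Z_iW_iD_j)E_i .
\end{align*}
The pairs for the fit of $Z_i$ are formed as $(\widetilde AE_i\xi,\,E_i\xi)$.
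\item Let $\widetilde R_j$ be the program $v\mapsto y_J$, where $y_0=0$ and
\[y_{i+1}=y_i+Z_iW_i(v-D_jy_i).\]
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{th:products}
Let $G$ be any matrix satisfying \eqref{eq:G}, let $\delta\in(0,1)$, and put
\begin{equation*}
N=8^pJ=O\big(8^pp\log(2MH\Lambda/\epsilon)\big).
\end{equation*}
For a suitable $m=O(H^{4/p}\Lambda^{10}\log(2SN/\delta))$, Algorithm 2 uses at most $N^2$ successive batches of $m$ products. The program $\widetilde R_p$ contains at most $N$ products and, with probability at least $1-\delta$,
\begin{equation}
\|\widetilde R_p-(I+G)^{-1}\|\le\epsilon .
\end{equation}
\end{theorem}
\begin{proof}
We first count operations. By Lemma \ref{lem:approx}, one step $i$ at level $j$ makes at most $2^{3j-1}$ fits, including that of $Z_i$. It adds at most $2^{3j-1}$ products to each of the programs $E_{i+1}$ and $\widetilde R_j$. There are therefore at most $N$ fits in all, and each $E_i$ and $\widetilde R_j$ contains at most $N/2$ products.

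To form a training pair, the root runs the part of $E_{i+1}$ that has already been constructed, followed by one solver of a lower level. This takes at most $N$ products. The $m$ pairs of a fit are formed in parallel, so $N^2$ batches suffice.

Choose $m$ as in Lemma \ref{lem:fit} with $\delta'=\delta/N$. We show by induction that, as long as all fits succeed,
\begin{equation}\label{eq:induct}
\|\widetilde R_j-R_j\|\le\zeta
\end{equation}
and every operator being fitted has norm at most $2\Lambda$. Each fit uses fresh signs, so the probability that some fit is the first to fail is then at most $\delta$.

For $j=0$, \eqref{eq:induct} is trivial. Assume it for all levels below $j$. The solvers used as labels inside $\Approx$ then have norm at most $\Lambda+\zeta\le2\Lambda$. By \eqref{eq:levels} and \eqref{eq:params},
\begin{equation*}
\|\widetilde A-A_j\|\le3\Lambda\beta^j\zeta\le1/(2\Lambda).
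\end{equation*}
Hence $\widetilde A$ is invertible, $\|\widetilde A^{-1}\|\le2\Lambda$ and $\|\widetilde A\|\le4\Lambda\beta$. Now write
\begin{equation*}
E_{i+1}=(\widetilde A^{-1}-Z_i)\widetilde AE_i+Z_i(\widetilde R_{j-1}-W_i)D_jE_i .
\end{equation*}
We apply Lemma \ref{lem:fit} to the first term, and Lemma \ref{lem:approx} with the induction hypothesis to the second:
\begin{align*}
[E_{i+1}]&\le\Big(4\Lambda\beta\eta+3\Lambda\big(\zeta+\Lambda Q^{-j-1}\big)3\Lambda\beta^j\Big)[E_i]\\
&\le\Big(\frac{2\Lambda\beta}{Q^2}+\frac{18\Lambda^3\beta^j}{Q^{j+1}}\Big)[E_i]\le\frac12[E_i].
\end{align*}
By \eqref{eq:bracket}, $\|E_J\|\le2M2^{-J}\le\zeta/\Lambda$. The iteration in step 3 satisfies $R_jv-y_i=E_iR_jv$ for every $v$. Thus $R_j-\widetilde R_j=E_JR_j$, which proves \eqref{eq:induct}. The theorem follows because $\zeta\le\epsilon$.
\end{proof}

\subsection{Implementation with Finite Messages}\label{sec:bits}
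It remains to apply $\widehat C^{-1}$ and to bound the length of the messages. We round the data once and then compute exactly, so that all programs remain linear. Put
\begin{equation}
\ell=\log\big(2SKH\Lambda\kappa/(\epsilon\delta)\big).
\end{equation}

\begin{lemma}\label{lem:network}
Under Assumptions \ref{as:stable} and \ref{as:cover}, there is a setup phase of $O(\ell)$ sweeps and $O(M\ell^4)$ bits per link that defines a matrix $G'$ and gives the root a vector $u'$, both with $O(\ell^2)$-bit entries, such that:
\begin{enumerate}
\item $G'$ satisfies \eqref{eq:G} with $2\Lambda$ in place of $\Lambda$;
\item $\|(I+G')^{-1}u'-\theta^o\|\le\epsilon/2$ and $\|u'\|\le2^{O(\ell)}$;
\item for any $v$ with $r$-bit entries, the root can obtain $G'v$ exactly in $O(\ell)$ sweeps, each with $O(M(r+\ell^2))$ bits per link.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{app:network}.
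\end{proof}

\begin{theorem}\label{th:network}
Suppose that Assumptions \ref{as:stable} and \ref{as:cover} hold. For every integer $1\le p\le\log H$, there is a protocol that attains accuracy $\epsilon$ with probability at least $1-\delta$ in $\Delta\,2^{O(p)}\ell^3$ rounds. In total it sends at most
\begin{equation}\label{eq:bits}
M\cdot2^{O(p)}H^{4/p}\Lambda^{10}\ell^7
\end{equation}
bits over each link. For $p=\lfloor\sqrt{\log H}\rfloor$ these bounds are $\Delta\,2^{O(\sqrt{\log H})}\ell^3$ rounds and $M\,2^{O(\sqrt{\log H})}\Lambda^{10}\ell^7$ bits.
\end{theorem}
\begin{proof}
After the setup phase, the root runs Algorithm 2 on $G'$ with stability constant $2\Lambda$ and accuracy $\epsilon2^{-c\ell}$. Here $c$ is chosen so that $2^{-c\ell}\|u'\|\le1/2$. It then broadcasts $\widehat\theta=\widetilde R_pu'$. The accuracy follows from Theorem \ref{th:products} and Lemma \ref{lem:network}.

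We have $N=2^{O(p)}\ell$ and $m=O(H^{4/p}\Lambda^{10}\ell)$, and the number of sweeps is $O(N^2\ell)$. Every vector that is multiplied by $G'$ or broadcast comes from $u'$ or a sign vector through $O(N)$ linear operations. The matrices and coefficients of these operations have $O(\ell^2)$ bits, so the entries of the vector have $O(N\ell^2)$ bits. Each sweep thus carries $O(mMN\ell^2)$ bits per link, which gives \eqref{eq:bits}.
\end{proof}

\section{A Lower Bound for All Protocols}\label{sec:lower}
Algorithm 1 makes two recursive calls, which causes the factor $2^{O(p)}$. We now show that exponential growth in $p$ is necessary.

\begin{theorem}\label{th:lower}
There is an absolute constant $c$ with the following property. Fix a network of $K\ge2$ agents and diameter $\Delta$, integers $p,B\ge1$, and a horizon
\begin{equation}\label{eq:Hlarge}
H\ge(c\,8^pKB)^p .
\end{equation}
There is a feature matrix with $S=3M+1\le H^2$ states for which the following holds. Suppose that a protocol sends at most $BM$ bits over each link in total. Suppose also that it attains accuracy $1$ with probability at least $2/3$ on every collection of one-step datasets with equal weights, rewards in $[0,1]$, $\Lambda=2$ and $\kappa=3$. Then it uses more than $(2^p-1)\Delta$ rounds.
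\end{theorem}

The hard instance passes a vector through a long sequence of dense rotations held alternately by two agents. A dense rotation is large in the norm \eqref{eq:norm}, so stability forces each one to be multiplied by a small number $\mu$. This would normally make the signal decay exponentially. We restore it with blocks that accumulate their input for a long time. Every second block accumulates for at least $1/\mu$ steps, every fourth block for at least $1/\mu^2$ steps, and so on. A horizon of about $\mu^{-p}$ then sustains a sequence of length $2^p$.

Let $L=2^p$, $d\ge3$ and $\mu=1/(2L\sqrt d)$. Write $\theta=(\theta_0,\dots,\theta_L)$ with $\theta_i\in\mathbb{R}^d$, so that $M=(L+1)d$. Let $\nu(i)$ be the exponent of the largest power of two dividing $i$. Given $O_1,\dots,O_L\in SO(d)$, define $F_0$ by $(F_0\theta)_0=\theta_0$ and
\begin{equation}\label{eq:F0}
(F_0\theta)_i=(1-\mu^{\nu(i)})\theta_i+\mu O_i\theta_{i-1}\quad(1\le i\le L).
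\end{equation}

\begin{lemma}\label{lem:ruler}
We have $\|F_0\|_\infty\le3/2$ and, for every $\tau\ge0$,
\begin{equation*}
\big\|(I+\tau(I-F_0))^{-1}\big\|_\infty\le3/2.
\end{equation*}
If $\tau\ge10L\mu^{-p}$, block $(L,0)$ of this inverse equals $\alpha O_L\cdots O_1$ for a scalar $\alpha\ge0.9\mu$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:ruler}.
\end{proof}

\begin{lemma}\label{lem:chase}
Let $L\ge1$ and $d\ge3$, and let $O_1,\dots,O_L$ be independent and uniform on $SO(d)$. Fix a unit vector $z_0$ and put $z_i=O_iz_{i-1}$. One party holds the $O_i$ with $i$ odd, and the other holds those with $i$ even. They deterministically exchange messages $\mathsf m_1,\dots,\mathsf m_L$ of prescribed lengths, totaling at most $b$ bits. Message $\mathsf m_i$ is sent by the party that does not hold $O_i$. If the party that does not hold $O_L$ then outputs $\widehat z$ with $\|\widehat z\|_2\le1$, we have
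\begin{equation}
\Ex\,\widehat z^Tz_L\le c_1L\sqrt b/d .
\end{equation}
\end{lemma}
\begin{proof}
See Appendix \ref{app:chase}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
Take $d=c_2KBL^3$, where $c_2\ge3$ is an integer larger than $64c_1^2$. Then $\mu^{-1}=2\sqrt{c_2KB}\,L^{5/2}$. For large $c$, condition \eqref{eq:Hlarge} gives $H-1\ge10L\mu^{-p}$ and $3M+1\le H^2$.

\emph{The data.} The feature vectors are $0$ and $e_v,2e_v,-2e_v$ for $1\le v\le M$, where $e_v$ is a coordinate vector. Thus $\|\theta\|=2\|\theta\|_\infty$, and the induced matrix norm is $\|\cdot\|_\infty$. Draw the $O_i$ independently and uniformly.

From the state with feature $e_v$, record $N_0$ transitions of weight $1/N_0$. For each $v'$, send $\lfloor N_0|(F_0)_{vv'}|/2\rfloor$ of them to the state with feature $2\,\mathrm{sign}((F_0)_{vv'})e_{v'}$. Send the rest to the state with feature $0$. This is possible because $\|F_0\|_\infty\le2$. The reward is $1$ if $v$ belongs to block $0$, and is $0$ otherwise.

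Choose two agents at distance $\Delta$. One receives the transitions starting in odd blocks and the other those starting in even blocks. The remaining agents have no data. By \eqref{eq:F0}, the data from block $i$ depend on $O_i$ only.

We have $\widehat C=I$ and $\|F-F_0\|_\infty\le2M/N_0$, and Assumption \ref{as:cover} holds with $\kappa=3$. Put $\theta^\bullet=(I-\gamma F_0)^{-1}\widehat b$. The bounds of Lemma \ref{lem:ruler} are uniform in the $O_i$. We can therefore choose $N_0$, depending only on $H$ and $M$, so that Assumption \ref{as:stable} holds with $\Lambda=2$ and $\|\theta^o-\theta^\bullet\|\le1$.

\emph{What a successful protocol computes.} Let $z_0$ have all entries equal to $1/\sqrt d$. By Lemma \ref{lem:ruler} with $\tau=H-1$,
\begin{equation*}
\theta^\bullet_L=H\alpha\sqrt d\,z_L,\qquad H\alpha\ge9L\ge18.
\end{equation*}
An output of accuracy $1$ satisfies $\|\widehat\theta_L-\theta^\bullet_L\|_2\le\sqrt d$. Let $\widehat z=\widehat\theta_L/\|\widehat\theta_L\|_2$, with $\widehat z=0$ if $\widehat\theta_L=0$. Then $\widehat z^Tz_L\ge0.99$ whenever the protocol succeeds, and so
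\begin{equation}\label{eq:corr}
\Ex\,\widehat z^Tz_L\ge\tfrac23(0.99)-\tfrac13>\tfrac14 .
\end{equation}
We use the output of the agent that holds the odd blocks. By averaging, we may fix the coins so that \eqref{eq:corr} still holds.

\emph{Reduction to two parties.} Suppose that the protocol lasts at most $(L-1)\Delta$ rounds. Agents without data can be simulated by anyone. What one chosen agent transmits up to round $i\Delta$ is therefore determined by its data and by what the other transmits up to round $(i-1)\Delta$.

Let $\mathsf m_i$ consist of everything that the chosen agent not holding $O_i$ transmits in rounds $(i-2)\Delta+1,\dots,i\Delta$. These messages form an exchange as in Lemma \ref{lem:chase}, and they contain all transmissions of both agents. Their total length is at most $2KBM\le4KBLd$. Hence
\begin{equation*}
\Ex\,\widehat z^Tz_L\le2c_1\sqrt{KBL^3/d}<\tfrac14,
\end{equation*}
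which contradicts \eqref{eq:corr}.
\end{proof}

\begin{corollary}\label{cor:tight}
Fix a network with at least two agents, and let each link carry $M$ bits per round. Consider all problems with $\Lambda=2$ and $S,\kappa\le H^2$, and any $\epsilon\in[H^{-2},1]$. As $H\to\infty$, the optimal worst-case number of rounds for attaining accuracy $\epsilon$ with probability $2/3$ is
\begin{equation}
2^{\Theta(\sqrt{\log H})} .
\end{equation}
\end{corollary}
\begin{proof}
For the upper bound, apply Theorem \ref{th:network}, where now $\ell=O(\log H)$, and split long messages over several rounds. For the lower bound, take $p=\lfloor\frac13\sqrt{\log H}\rfloor$ and $B=2^{p+1}K$. Then \eqref{eq:Hlarge} holds for large $H$. A protocol with at most $(2^p-1)\Delta$ rounds would send at most $BM$ bits per link, contrary to Theorem \ref{th:lower}.
\end{proof}

\begin{remark}\label{rem:other}
The same proof shows that the dependence on $\Lambda$ and $\log S$ cannot be removed. Take $\mu=1$ in \eqref{eq:F0}, any $L=2^p$, $d=c_2KBL^3$ and $H\ge10L+1$. Now $F_0$ and its resolvents are nonexpansive in the norm $\max_i\|\theta_i\|_2$, and $\alpha=(1-1/H)^L\ge0.9$. There are two ways to realize the rows of $F_0$ as averages of successor features.

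The features $\pm2\sqrt d\,e_v$ give $\Lambda=O(\sqrt d)$, $\kappa=O(d)$ and $S=3M+1$. Alternatively, use the features $2y$, where $y$ runs over a $1/2$-net of the unit sphere of each block. Their convex hull contains those spheres, and \eqref{eq:norm} is within a factor of two of $\max_i\|\theta_i\|_2$. This gives $\Lambda=3$ and $\log S=O(d)$. In both cases more than $(L-1)\Delta$ rounds are needed with $BM$ bits per link.
\end{remark}

\appendices
\section{Proof of Lemma \ref{lem:fit}}\label{app:fit}
Let $\mathcal K$ be the convex hull of the vectors $\pm x_s$. It is the unit ball of the norm dual to \eqref{eq:norm}. Hence, for any matrix $Y$,
\begin{equation}\label{eq:dual}
\|Y\|\le\rho\iff Y^Tx_s\in\rho\mathcal K\ \text{ for all }s .
\end{equation}
The constraint $\|Z'\|\le2\Lambda$ therefore says that $XZ'=PX$ for some $S\times S$ matrix $P$ with $\|P\|_\infty\le2\Lambda$. This makes \eqref{eq:lp} a linear program. By \eqref{eq:equiv}, rounding changes $Z'$ by at most $\eta/2$ in norm, so $\|Z\|\le3\Lambda$.

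We use the matrix deviation inequality \cite{liaw} in the following form. Let $\Xi$ be an $m\times M$ matrix of independent uniform signs. Let $\mathcal W\subset\mathbb R^M$ lie in the centered Euclidean ball of radius $\rho$, and put $\omega=\Ex\sup_{y\in\mathcal W}g^Ty$ for a standard Gaussian vector $g$. Then, with probability at least $1-2e^{-t^2}$,
\begin{equation*}
\sup_{y\in\mathcal W}\big|\|\Xi y\|_2-\sqrt m\|y\|_2\big|\le O(\omega+t\rho).
\end{equation*}

Let $\Xi$ have rows $\xi_i^T$, and take $\mathcal W=\Theta^T\mathcal K$. This is the convex hull of $2S$ points of length at most $[\Theta]$, so $\omega\le[\Theta]\sqrt{2\ln(2S)}$. With probability at least $1-\delta'$, every $y\in\mathcal W$ with $\Xi y=0$ therefore satisfies
\begin{equation*}
\|y\|_2\le O\big(\sqrt{\log(2S/\delta')/m}\big)[\Theta]\le\frac{\eta}{8\Lambda}[\Theta],
\end{equation*}
provided the constant $c$ in the lemma is large enough.

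Since $T$ is feasible in \eqref{eq:lp}, a solution $Z'$ is found, and $\|Z'-T\|\le4\Lambda$. For each $s$, the vector
\begin{equation*}
y=\Theta^T(Z'-T)^Tx_s/(4\Lambda)
\end{equation*}
belongs to $\mathcal W$ by \eqref{eq:dual}, and $\Xi y=0$ by \eqref{eq:lp}. Thus $[(Z'-T)\Theta]\le\frac\eta2[\Theta]$. Adding the rounding error gives \eqref{eq:fit}.\hfill$\square$

\section{Proof of Lemma \ref{lem:approx}}\label{app:approx}
Both recursive calls lower $2j+a$ by one, and we use induction on this quantity. A call with $j=0$ or $a=0$ makes no fit. Any other call makes at most
\begin{equation*}
1+2(2^{2j+a-1}-1)=2^{2j+a}-1
\end{equation*}
fits. The program $W$ evaluates $W_1$ and $W_2$ once each. Its only products come from calls with $j=1$, each of which contributes one product and one fit. This proves both counts.

Inequality \eqref{eq:approx} holds for $j=0$ because $R_0=I$. It holds for $a=0$ because $\|R_j\|\le\Lambda$. Now let $j,a\ge1$. Since the fit succeeds and $\zeta\le\eta$,
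\begin{equation*}
[(Z-R_j)\Theta]\le(\eta+\zeta)[\Theta]\le Q^{-2}[\Theta].
\end{equation*}
By \eqref{eq:levels} and \eqref{eq:correct},
\begin{equation}\label{eq:Vstar}
[V^\star\Theta]\le3\Lambda\beta Q^{-2}[\Theta]\le\tfrac14Q^{-1}[\Theta].
\end{equation}
If $j=1$, then $V=V^\star$. Otherwise \eqref{eq:V} gives $V-V^\star=(W_1-R_{j-1})U$, where $\|U\|\le3\Lambda\beta$. In both cases, using the induction hypothesis,
\begin{equation}\label{eq:Verr}
[(V-V^\star)\Theta]\le3\Lambda^2\beta Q^{-a-1}[\Theta]=\tfrac14Q^{-a}[\Theta].
\end{equation}
As $a\ge1$, \eqref{eq:Vstar} and \eqref{eq:Verr} imply $[V\Theta]\le\frac12Q^{-1}[\Theta]$. Finally, \eqref{eq:ident1} and \eqref{eq:correct} give
\begin{equation*}
W-R_j=A_j^{-1}(V-V^\star)+(1-\sigma_j)(W_2-R_j)V .
\end{equation*}
We apply the induction hypothesis to $W_2$ and obtain
\begin{align*}
[(W-R_j)\Theta]&\le\tfrac14\Lambda Q^{-a}[\Theta]+\Lambda Q^{-(a-1)}[V\Theta]\\
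&\le\tfrac34\Lambda Q^{-a}[\Theta],
\end{align*}
which proves \eqref{eq:approx}.\hfill$\square$

\section{Proof of Lemma \ref{lem:network}}\label{app:network}
Let $q=\lceil c\ell\rceil$ for a sufficiently large constant $c$.

\emph{A preconditioner for $\widehat C$.} We use the following theorem of Batson, Spielman and Srivastava \cite{bss}. Given $C=\sum_sw_sx_sx_s^T$ with $w_s\ge0$ and $\rho\in(0,1)$, one can compute nonnegative weights, only $O(M/\rho^2)$ of them nonzero, whose matrix lies between $(1-\rho)C$ and $(1+\rho)C$ in the semidefinite order. We call these weights a summary, and take $\rho=1/(10(1+\log K))$.

Each agent forms a summary of $\widehat C_k$ and assigns it height $0$. After receiving the summaries of its children, it repeatedly replaces two summaries of equal height by a summary of their sum, whose height is one greater. It forwards those that remain. A summary of height $h$ accounts for $2^h$ agents. Hence at most $1+\log K$ summaries cross each link, and each agent's data are summarized at most $1+\log K$ times.

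A summary is stored as a list of states $s$, each with the number $w_s\|x_s\|_2^2$ rounded down to a multiple of $2^{-q}$. Each entry takes $O(\ell)$ bits, so each link carries $O(M\ell^4)$ bits. Fewer than $2K$ summaries are formed, and the rounding errors total at most $3KS2^{-q}\le1/(10\kappa)$ in $\|\cdot\|_2$. The sum $\widetilde C$ of the summaries at the root thus lies between $0.8\widehat C$ and $1.2\widehat C$. In the operator norm induced by $(v^T\widehat Cv)^{1/2}$, it follows that $I-\widetilde C^{-1}\widehat C$ has norm at most $1/4$.

\emph{An exactly computable operator.} The root rounds the entries of $\widetilde C^{-1}$ to multiples of $2^{-q}$, obtaining $Y$. Each agent rounds $H\widehat A_k$, $H\widehat b_k$ and $\widehat C_k$ in the same way. Let $A',b',C'$ be the respective sums, and define
\begin{align*}
\Gamma&=\sum_{i=0}^{q-1}(I-YC')^iY=\big(I-(I-YC')^q\big)C'^{-1},\\
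G'&=\Gamma A'-I,\qquad u'=\Gamma b' .
\end{align*}
Applying $G'$, or computing $u'$, takes $q$ sweeps. Each matrix multiplication adds $O(\ell)$ bits to the entries. This proves part 3 and the statements on the setup cost and bit lengths.

By Assumption \ref{as:cover} and \eqref{eq:equiv}, all the norms used here are equivalent within a factor $2^{O(\ell)}$. The same assumption bounds $\widehat C$, $\widehat C^{-1}$, $H\widehat A$ and $H\widehat b$ by $2^{O(\ell)}$. These hidden constants do not depend on $c$. For large $c$, the matrix $C'$ is therefore invertible, and $I-YC'$ has norm at most $1/2$ in the operator norm above. Comparing with \eqref{eq:system}, we get
\begin{equation*}
\|G'-G\|+\|u'-u\|\le2^{O(\ell)-q},\qquad \|u\|\le2^{O(\ell)}.
\end{equation*}
In particular $\|G'-G\|\le1/(2\Lambda)$, and part 1 follows from \eqref{eq:G} and the Neumann series. For part 2,
\begin{equation*}
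\|(I+G')^{-1}u'-\theta^o\|\le2\Lambda\|u'-u\|+2\Lambda^2\|G'-G\|\|u\|,
\end{equation*}
which is at most $\epsilon/2$ for large $c$.\hfill$\square$

\section{Proof of Lemma \ref{lem:ruler}}\label{app:ruler}
An orthogonal $d\times d$ matrix has $\|\cdot\|_\infty$ norm at most $\sqrt d$. Hence $\|F_0\|_\infty\le1+\mu\sqrt d\le3/2$.

The case $\tau=0$ is trivial, so let $\tau>0$. Put $\nu(0)=\infty$ and $\mu^{\infty}=0$. The matrix $I+\tau(I-F_0)$ is block lower bidiagonal. For $j\ge i$, block $(j,i)$ of its inverse is $\alpha_{ji}O_j\cdots O_{i+1}$, where
\begin{equation}\label{eq:alpha}
\alpha_{ji}=\frac{(\tau\mu)^{j-i}}{\prod_{l=i}^j(1+\tau\mu^{\nu(l)})}.
\end{equation}
Clearly $\alpha_{ii}\le1$. We claim that $\alpha_{ji}\le\mu$ for $j>i$.

Between two distinct positive integers with the same value of $\nu$ lies one with a larger value. So $\nu$ has a unique maximizer $l^\star$ in $\{i,\dots,j\}$. For every other $l$ in this set, $\nu(l)=\nu(|l-l^\star|)$. Legendre's formula gives $\nu(n!)\le n-1$ for $n\ge1$, with equality when $n$ is a power of two. At least one of $l^\star-i$ and $j-l^\star$ is positive, and therefore
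\begin{equation*}
\sum_{l\ne l^\star}\nu(l)=\nu\big((l^\star-i)!\big)+\nu\big((j-l^\star)!\big)\le j-i-1 .
\end{equation*}
In the denominator of \eqref{eq:alpha}, bound the factor at $l^\star$ below by $1$ and every other factor below by $\tau\mu^{\nu(l)}$. This proves the claim.

A product of rotations is orthogonal. Every absolute row sum of the inverse is thus at most $1+L\mu\sqrt d=3/2$.

Finally, $\nu(L!)=L-1$, and $\nu(l)\le p$ for $1\le l\le L$. Hence
\begin{equation*}
\alpha_{L0}=\mu\prod_{l=1}^L\Big(1+\frac1{\tau\mu^{\nu(l)}}\Big)^{-1}\ge\mu\exp\Big(-\frac{L}{\tau\mu^p}\Big),
\end{equation*}
which is at least $0.9\mu$ when $\tau\ge10L\mu^{-p}$.\hfill$\square$

\section{Proof of Lemma \ref{lem:chase}}\label{app:chase}
Let $\mathsf u$ and $\mathsf h$ be the uniform distributions on the unit sphere and on $SO(d)$. Let $\mathsf W$ be the $1$-Wasserstein distance, taken with the Euclidean distance on the sphere and the Frobenius distance on $SO(d)$. Lipschitz functions on $SO(d)$ have sub-Gaussian concentration with variance of order $1/d$ \cite[Ch.~5]{meckes}. By \cite{bg}, this is equivalent to the inequality
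\begin{equation}\label{eq:transport}
\mathsf W(\pi,\mathsf h)\le c_1\sqrt{\mathrm{KL}(\pi\|\mathsf h)/d}
\end{equation}
for every distribution $\pi$ on $SO(d)$. We measure $\mathrm{KL}$ in bits.

Let $\mathcal H_i$ denote the history $(\mathsf m_1,z_1,\dots,\mathsf m_{i-1},z_{i-1},\mathsf m_i)$. Each of its entries is a function of the earlier entries and of one party's input. The two inputs are therefore conditionally independent given $\mathcal H_i$. Let $\rho_i$ be the conditional law of $z_i$ given $\mathcal H_i$, and put
\begin{equation*}
\omega_i=\Ex\,\mathsf W(\rho_i,\mathsf u).
\end{equation*}
The first message is independent of $O_1$, so $\omega_1=0$.

For $1\le i<L$, let $\pi_i$ be the conditional law of $O_{i+1}$ given $\mathcal H_i$. Given $\mathcal H_i$, both $z_i$ and $\mathsf m_{i+1}$ are functions of the input of the party that does not hold $O_{i+1}$. Hence $O_{i+1}$ still has law $\pi_i$ given $\mathcal H_{i+1}$.

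For a unit vector $z$, let $f(z)$ be the distance $\mathsf W$ between $\mathsf u$ and the law of $Oz$, where $O\sim\pi_i$. The function $f$ is determined by $\mathcal H_i$, and $\mathsf W(\rho_{i+1},\mathsf u)=f(z_i)$. It is $1$-Lipschitz, because rotations are isometries. Thus
\begin{equation}\label{eq:step}
\Ex[f(z_i)\mid\mathcal H_i]\le\mathsf W(\rho_i,\mathsf u)+\int f\,\mathrm d\mathsf u .
\end{equation}
Take an optimal coupling of $O\sim\pi_i$ and $O'\sim\mathsf h$. For each $z$, the vector $O'z$ has law $\mathsf u$, so $f(z)\le\Ex\|(O-O')z\|_2$. Integrating over $z$, and using the Cauchy--Schwarz inequality and \eqref{eq:transport}, we find
\begin{equation*}
\int f\,\mathrm d\mathsf u\le\frac{\Ex\|O-O'\|_F}{\sqrt d}\le\frac{c_1}{d}\sqrt{\mathrm{KL}(\pi_i\|\mathsf h)} .
\end{equation*}
The mean of $\mathrm{KL}(\pi_i\|\mathsf h)$ is the mutual information between $O_{i+1}$ and $\mathcal H_i$. It is at most $b$, because $z_1,\dots,z_{i-1}$ are independent of $O_{i+1}$ and the messages have at most $b$ bits. Taking expectations in \eqref{eq:step} gives $\omega_{i+1}\le\omega_i+c_1\sqrt b/d$. Consequently $\omega_L\le c_1L\sqrt b/d$.

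Given $\mathcal H_L$, the vectors $\widehat z$ and $z_L$ are functions of different inputs, and so they are independent. Since $\mathsf u$ has mean zero,
\begin{equation*}
\Ex\,\widehat z^Tz_L\le\Ex\big\|\Ex[z_L\mid\mathcal H_L]\big\|_2\le\omega_L,
\end{equation*}
which completes the proof.\hfill$\square$

\end{document}
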